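# Dimension-Free Limits of Learning Linear Dynamics from an Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment on a linear time-invariant (LTI) system determines the dynamics only on its visible subspace. For a generic system this subspace is the whole state space, which suggests that partial identifiability is a defect of special systems. We show that every large system with few inputs is close to an extreme form of this defect. For every real system with $m$ inputs and $\|A\|\le1$, and every initial state, a real perturbation of $A$ of spectral norm at most $\varepsilon\le 1$ reduces the visible dimension to at most $66(m+2)/\varepsilon^2$, whatever the number $n$ of states. An explicit system shows that this is optimal up to the constant. We also determine two identifiability margins with sharp constants. As $n/(m+1)\to\infty$, the largest possible distance to non-identifiability is asymptotic to $\sqrt{(m+1)/n}$ for a fixed experiment. It is $\sqrt2$ times larger if the initial state and input matrix may be chosen after the perturbation.

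## 1 Introduction

A model learned from a trajectory can be trusted only in the directions that the trajectory constrains. Ulusarslan, Kilbertus and Schneider [14] made this precise for controlled LTI systems. They showed that an informative experiment determines the input matrix and the restriction of the state matrix to the *visible subspace*, and nothing else. They also proposed margins for measuring how close an identifiable system is to losing a direction, and they found that sparse systems often do lose directions.

Experiments, however, are planned for systems that are known only approximately. One would therefore like a robust version of this theory: a condition on the nominal system which ensures that all nearby systems are fully, or at least mostly, visible. Density, a good spectrum, or a carefully chosen initial state might be expected to provide one.

We prove that no such condition exists when the number of inputs is small relative to the state dimension. Our contributions are (i) a bound on the number of robustly visible dimensions that holds for **every** system and does not depend on $n$, (ii) a matching construction, together with an exact formula relating this number to the minimax estimation error, and (iii) the asymptotically exact maximum of two identifiability margins. One case of (iii) gives the largest possible value of the classical distance to uncontrollability.

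## 2 Problem Statement

**Problem Setting.** We observe, without noise, the state of

$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,$$

where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection onto $V$.

The *source subspace* is $S=\operatorname{span}\{x_0\}+\operatorname{Im}B$. Throughout, $q$ is a positive integer with $\dim S\le q$, so one may always take $q=m+1$. The *visible subspace* $V(A,S)$ is the smallest $A$-invariant subspace containing $S$.

We use two facts from [14, Lemmas 3.2 and 3.5, Theorem 3.7].

- Every trajectory stays in $V(A,S)$.
- Suppose $u$ is persistently exciting of order $n+1$, meaning that the components of $u,u',\dots,u^{(n)}$ are linearly independent functions. Then $(\tilde A,\tilde B)$ produces the same trajectory as $(A,B)$ exactly when $\tilde B=B$ and $\tilde A=A$ on $V(A,S)$.

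**Objective.** We ask how much visibility survives an uncertainty of size $\varepsilon$ in $A$.

**Definition 2.1 (Robust visible dimension).**

$$k_\varepsilon(A,S):=\min\{\dim V(A',S):\ A'\in\mathbb R^{n\times n},\ \|A'-A\|\le\varepsilon\}.$$

Equivalently,

$$k_\varepsilon(A,S)=\min\{\dim V:\ V\supseteq S,\ \|(I-P_V)AP_V\|\le\varepsilon\}.\tag{1}$$

Indeed, if $V$ is $A'$-invariant, then $(I-P_V)AP_V=(I-P_V)(A-A')P_V$. Conversely, $V$ is always invariant under $A-(I-P_V)AP_V$.

We normalize $\|A\|\le1$. In general, $\varepsilon$ should be read as a relative error. Adding a real multiple of the identity to $A$ does not change $k_\varepsilon$, so stability plays no role.

**Extension to Multiple Experiments.** For $N$ experiments with initial states fixed in advance, let $S$ be spanned by these states and $\operatorname{Im}B$, and take $q=m+N$.

**Extension to Discrete Time.** Our theorems are statements about matrices. They apply equally when $A$ is the transition matrix of a discrete-time system.

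## 3 Theoretical Analysis

We first show that $k_\varepsilon$ measures exactly what an experiment is worth. We then bound it for all systems and construct a system that matches the bound. Finally, we determine the largest possible margins. All proofs are in Appendix A.

**The Value of an Experiment.** Suppose that $B$ and $x_0$ are known, and that the true matrix $A'$ is known to lie within $\varepsilon$ of a nominal matrix $A$. Define

$$\mathcal R_\varepsilon:=\inf_{u,\hat A}\ \sup_{\|A'-A\|\le\varepsilon}\|\hat A-A'\|_F^2,$$

where the estimate $\hat A$ is a function of the observed trajectory. The horizon is arbitrary, and the input may depend on past observations. Ignoring the data and returning $A$ gives worst-case error $\varepsilon^2n$.

**Proposition 3.1 (Minimax error).** $\mathcal R_\varepsilon=\varepsilon^2\big(n-k_\varepsilon(A,S)\big)$.

**A Universal Ceiling.** Our main result bounds the gain $\varepsilon^2k_\varepsilon$.

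**Theorem 3.2 (Ceiling on robust visibility).** Let $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$, let $\dim S\le q$, and let $0<\varepsilon\le1$. Then

$$k_\varepsilon(A,S)\le\frac{66(q+1)}{\varepsilon^2}.$$

This has two consequences for every nominal system.

- We have $\mathcal R_\varepsilon\ge\varepsilon^2n-66(m+2)$. A noiseless experiment of unlimited length improves on the trivial estimator by an amount that is bounded independently of $n$ and $\varepsilon$.
- If $N$ experiments identify every system within distance $\varepsilon$, then $N+m+1\ge\varepsilon^2n/66$.

The proof hides two directions at a time. Each pair comes from an approximate left eigenvector orthogonal to $S$, and hiding it costs a perturbation equal to the residual. There may be almost $n/2$ steps, so the residuals must not be allowed to add up. The following lemma lets us prescribe a subspace in which they lie.

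**Lemma 3.3 (Approximate eigenspaces with prescribed residuals).** Let $C\in\mathbb C^{N\times N}$ with $\|C\|\le1$, let $F\subseteq\mathbb C^N$ be a subspace, and let $\eta>0$. There are $\lambda\in\mathbb C$ and a subspace $Z\subseteq\mathbb C^N$ with

$$\dim Z\ge\frac{(\dim F)^2}{2N}\Big(\frac{\eta}{1+\eta}\Big)^2$$

such that $(C-\lambda I)v\in F$ and $\|(C-\lambda I)v\|\le\eta\|v\|$ for all $v\in Z$.

Thus a constant fraction of $N$ exact constraints can be imposed on the residual while losing only a constant factor in $\dim Z$. We use this to make each residual orthogonal to all recent ones.

**A Matching System.** For $L\ge2$, define $J$ on the standard basis $e_0,\dots,e_{L-1}$ of $\mathbb R^L$ by

$$Je_0=0,\qquad Je_j=\sqrt{j/L}\;e_{j-1}.$$

The *ladder system* has $n=qL$ states, where $q=m+1$. Its state matrix is the direct sum of $q$ copies of $J$. The columns of $[x_0\ B]$ are the $q$ copies of $e_{L-1}$.

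**Theorem 3.4 (Optimality).** For the ladder system, every subspace $V\supseteq S$ satisfies

$$\|(I-P_V)AP_V\|_F^2\ge q\Big(1-\frac{\dim V}{n}\Big).\tag{2}$$

Consequently,

$$k_\varepsilon(A,S)\ge\Big(\frac{\varepsilon^2}{q}+\frac1n\Big)^{-1},$$

and $k_\varepsilon(A,S)=n$ whenever $\varepsilon^2<q/n$.

For $n$ a multiple of $q$, the largest possible robust visible dimension is therefore

$$\Theta\big(\min\{n,\ q/\varepsilon^2\}\big).$$

The two theorems also determine which Schatten norms admit a dimension-free ceiling. The perturbation $-(I-P_V)AP_V$ given by Theorem 3.2 has rank at most $66(q+1)/\varepsilon^2$. Its Schatten $p$-norm is thus $O(q^{1/p}\varepsilon^{1-2/p})$, which tends to zero with $\varepsilon$ for every $p>2$. By (2), no such ceiling holds for $p\le2$.

**Sharp Limits for Identifiability Margins.** The Popov–Belevitch–Hautus (PBH) distance for a fixed experiment is

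$$\delta(A,B\mid x_0):=\inf_{\lambda\in\mathbb C}\ \min_{\substack{w\in\mathbb C^n,\ \|w\|=1\\ w^*x_0=0}}\big\|w^*[\lambda I-A,\ B]\big\|.$$

It is the size of the smallest complex perturbation of $(A,B)$ that makes the visible subspace proper [14, Appendix A]. For $x_0=0$ it is the distance to uncontrollability [8].

**Theorem 3.5 (Largest fixed-experiment margin).** Let $\|A\|\le1$, $\dim S\le q<n$, and $L=n/q$. Then

$$\delta(A,B\mid x_0)\le\frac1{\sqrt{L+3}-2}.$$

The ladder system has $\delta\ge1/\sqrt L$. The same lower bound holds if $x_0=0$ and all $q$ source vectors of the ladder are columns of $B$.

The main text of [14] uses a variant in which $\lambda$ ranges only over the spectrum of $A$. That variant equals $1$ for the nilpotent shift $e_j\mapsto e_{j+1}$ with $x_0=e_0$ and $B=0$, in every dimension $n\geq2$. By Theorem 3.5, it can overstate the distance by an unbounded factor.

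An experimenter might instead choose $x_0$ and $B$ after the perturbation. By the PBH criterion, every choice of $q$ source vectors fails exactly when some eigenvalue has geometric multiplicity greater than $q$. The spectral-norm distance to such complex matrices is

$$\gamma_q(A):=\min_{\lambda\in\mathbb C}\sigma^{\uparrow}_{q+1}(\lambda I-A),$$

where $\sigma_j^\uparrow$ is the $j$-th smallest singular value.

**Theorem 3.6 (Largest margin under redesign).** Let $\|A\|\le1$ and $L=n/q>2$. Then

$$\gamma_q(A)\le\frac1{\sqrt{L/2}-1}.$$

For every $q$ and every sufficiently large integer $L$, there is a real matrix $A$ of size $n=qL$ with $\|A\|\le1$ and

$$\gamma_q(A)\ge\big(1-O(L^{-1/6})\big)\sqrt{2/L}.$$

The implied constant is absolute.

Complete freedom to redesign the experiment therefore improves the best possible margin by a factor that tends to $\sqrt2$. The construction also shows that the constant $2$ in Lemma 3.3 cannot be decreased.

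## 4 Related Work

The visible subspace and the fixed-experiment margin come from [14], which extends the autonomous theory of Stanhope, Rubin and Swigon [12]. Casolo, Becker and Kilbertus [7] study sparse matrices that no initial state identifies. They measure proximity to this failure by $\sigma_2^\uparrow(A)$, which is the term $\lambda=0$ in $\gamma_1(A)$.

The distance to uncontrollability has an extensive literature on formulas, bounds and algorithms for a given pair $(A,B)$ [5, 6, 8, 11]. Tsiamis and Pappas [13] assume that this distance is at least inverse polynomial in $n$, and construct systems with distance of order $1/n$ that are exponentially hard to learn under noise. Their lower bounds concern particular systems, whereas our ceilings hold for all systems. Theorem 3.5 shows that, for a fixed number of inputs, some decay with $n$ is unavoidable and the slowest possible rate is $n^{-1/2}$.

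Formula (1) connects our question to Halmos's quasitriangular operators [10], for which every finite-dimensional subspace lies in an almost invariant finite-dimensional one. The closest precedent is the theorem of Apostol, Foiaş and Voiculescu [1] that a negative semi-Fredholm index is the only obstruction to quasitriangularity. It gives no bound on the dimension. Theorem 3.2 is a counterpart for matrices with the optimal bound.

Approximate diagonalization [2] offers another route. Rounding the eigenvalues of a nearby matrix with eigenvector condition number $\kappa$ gives visible dimension $O(q\kappa^2/\varepsilon^2)$ over $\mathbb C$. This misses the optimal order, because $\kappa$ must diverge as $\varepsilon\to0$ already for a Jordan block. We know of no earlier source for the order in Theorem 3.2 or the constants in Theorems 3.5 and 3.6.

Several ingredients of our proofs are classical. Lemma 3.3 starts from a weighted form of the regularization used for Brown measures [9], and combines it with a rank estimate. The integral in the proof of Theorem 3.5 is the curvature formula for the degree of a vector bundle. The ladder is a truncated annihilation operator. The trace argument for (2) is the one in Voiculescu's proof [15] of the Berger–Shaw inequality [3].

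## 5 Discussion

Full visibility is generic, but with few inputs it is never robust in high dimension. At relative uncertainty $\varepsilon$, each input or initial state secures at most order $\varepsilon^{-2}$ dimensions, and the ladder system secures that many when $n$ is large enough.

These are worst-case statements about unstructured perturbations. A structural prior, such as a known zero pattern, may exclude the perturbations we construct. The sharp constants in Theorems 3.5 and 3.6 concern complex perturbations. For real perturbations, Theorems 3.2 and 3.4 give the same order $\sqrt{q/n}$ for the fixed-experiment margin. We have not determined the best constant in Theorem 3.2.

## Appendix A: Proofs

We write $\bar\partial=\frac12(\partial_{\operatorname{Re}\lambda}+i\,\partial_{\operatorname{Im}\lambda})$. For a $C^1$ function $\Phi$ and a disc $\mathbb D$, Green's formula reads

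$$\int_{\mathbb D}\bar\partial\Phi=\frac1{2i}\oint_{\partial\mathbb D}\Phi\,d\lambda,\tag{3}$$

where the left side is an area integral.

### Proof (Proposition 3.1): Minimax error

**1. Lower bound.** Let $V$ attain the minimum in (1). Put $k=\dim V$ and $R=(I-P_V)AP_V$. Since $\operatorname{rank}R\le k$, there is a real matrix $Y$ that vanishes on $V$ and maps $V^\perp$ isometrically into $(\operatorname{Im}R)^\perp$. Set $A_\pm=A-R\pm\varepsilon Y$. For all $x$,

$$\|(A_\pm-A)x\|^2=\|RP_Vx\|^2+\varepsilon^2\|(I-P_V)x\|^2\le\varepsilon^2\|x\|^2.$$

Both matrices leave $V\supseteq S$ invariant, and they agree on $V$. They therefore produce the same trajectory under every input, including inputs chosen adaptively. Since $\|A_+-A_-\|_F=2\varepsilon\sqrt{n-k}$, every estimate is at distance at least $\varepsilon\sqrt{n-k}$ from one of them.

**2. Upper bound.** Use an input that is persistently exciting of order $n+1$. By the facts quoted in Section 2, all matrices consistent with the data have the same visible subspace $V'=V(A',S)$ and agree on it. Hence $\hat A=A'P_{V'}+A(I-P_{V'})$ is a function of the data. Its squared error is

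$$\|(A-A')(I-P_{V'})\|_F^2\le\varepsilon^2(n-\dim V')\le\varepsilon^2(n-k).\qquad\blacksquare$$

### Proof (Lemma 3.3): Prescribed residuals

Assume $F\ne\{0\}$, since otherwise $Z=\{0\}$ works. For $t\ge1$, put

$$E=P_F+t(I-P_F),\qquad X(\lambda)=E(\lambda I-C).$$

Let $\nu$ be the maximum, over $\lambda\in\mathbb C$, of the number of singular values of $X(\lambda)$ that are smaller than $\eta$. We bound $\nu$ from below uniformly in $t$.

**1. A regularized inverse.** Fix $\kappa>\eta^{-2}$. Choose a smooth function $h:\mathbb R\to\mathbb R$ with $h(0)=0$, $h=1$ on $[\eta^2,\infty)$, and $0\le h'\le\kappa$. The function $g(s)=h(s)/s$ extends smoothly to $0$. Define

$$\Phi(\lambda)=X^*g(XX^*),\qquad M(\lambda)=\bar\partial\Phi(\lambda).$$

Here we use the Daleckii–Krein formula [4, Section V.3]. The map $H\mapsto g(H)$ is $C^1$ on Hermitian matrices. In an eigenbasis of $H$, with eigenvalues $s_i$, its derivative multiplies entry $(j,i)$ by the divided difference

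$$g[s_j,s_i]=\frac{g(s_j)-g(s_i)}{s_j-s_i},$$

which is read as $g'(s_i)$ when $s_j=s_i$.

Let $\mathbb D=\{|\lambda|\le1+\eta\}$. For $|\lambda|\ge1+\eta$, all singular values of $X$ are at least $\eta$, and so $\Phi=X^{-1}=(\lambda I-C)^{-1}E^{-1}$. By (3),

$$\int_{\mathbb D}M=\pi E^{-1}.\tag{4}$$

**2. Two pointwise bounds.** Fix $\lambda$. Choose orthonormal bases $(u_j)$ and $(v_j)$ with $Xv_j=\sigma_ju_j$, and put $s_j=\sigma_j^2$ and $a_{ji}=v_j^*Eu_i$. We have $\bar\partial X^*=E$ and $\bar\partial(XX^*)=XE$. The product rule gives

$$v_j^*Mu_i=a_{ji}\,g(s_i)+\sigma_j\,g[s_j,s_i]\,\sigma_ja_{ji}=a_{ji}\,h[s_j,s_i].$$

The last factor vanishes when $s_i,s_j\ge\eta^2$. In these bases, the nonzero entries of $M$ are therefore covered by at most $\nu$ rows and $\nu$ columns. Hence $\operatorname{rank}M\le2\nu$, and

$$|\operatorname{tr}M|\le\sqrt{2\nu}\,\|M\|_F.\tag{5}$$

Moreover, $0\le h[s_j,s_i]\le\kappa$ and $E$ is Hermitian, so

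$$\|M\|_F^2\le\kappa\sum_{i,j}|a_{ji}|^2h[s_j,s_i]=\kappa\operatorname{tr}(EM).\tag{6}$$

**3. Integration.** Equation (4) gives

$$\int_{\mathbb D}\operatorname{tr}(EM)=\pi N,\qquad\int_{\mathbb D}\operatorname{tr}M=\pi\operatorname{tr}E^{-1}\ge\pi\dim F.$$

By (5), (6) and the Cauchy–Schwarz inequality,

$$\pi\dim F\le\sqrt{2\nu}\int_{\mathbb D}\|M\|_F\le\sqrt{2\nu}\,\sqrt{\pi(1+\eta)^2}\,\sqrt{\kappa\pi N}.$$

Letting $\kappa\downarrow\eta^{-2}$, we obtain

$$\nu\ge d:=\Big\lceil\frac{(\dim F)^2\eta^2}{2N(1+\eta)^2}\Big\rceil.$$

**4. The limit $t\to\infty$.** For each $t$ there are thus $\lambda_t\in\mathbb D$ and an $N\times d$ matrix $U_t$ with orthonormal columns such that $\|E(\lambda_tI-C)U_t\|\le\eta$. It follows that

$$\|(\lambda_tI-C)U_t\|\le\eta,\qquad\|(I-P_F)(\lambda_tI-C)U_t\|\le\eta/t.$$

By compactness, $(\lambda_t,U_t)$ converges to some $(\lambda,U)$ along a sequence $t\to\infty$. Take $Z=\operatorname{Im}U$. $\blacksquare$

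### Proof (Theorem 3.2): Ceiling on robust visibility

Put $K=66(q+1)/\varepsilon^2$. We may assume $n>K$. We construct real subspaces $\mathbb R^n=V_0\supset V_1\supset\cdots$ containing $S$, of dimensions $N_j=n-2j$, and stop as soon as $N_j\le K$. Step $j$ also produces a residual matrix $R_j\in\mathbb R^{n\times2}$.

**1. Finding an approximate eigenspace.** Suppose $N_j>K$. Let $C_j=P_{V_j}A^\top|_{V_j}$, which has norm at most $1$. Define

$$F_j=\{y\in V_j:\ R_i^\top y=0\ \text{ for all }i<j\text{ with }N_i\le\tfrac43N_j\}.$$

At most $N_j/6$ indices $i$ occur, and each imposes two constraints. Thus $\dim F_j\ge\frac23N_j$.

Apply Lemma 3.3 to the complexifications of $C_j$ and $F_j$, with

$$\eta_j^2=\frac{\varepsilon^2K}{8N_j}<\frac18.$$

It yields $\lambda$ and $Z$ with

$$\dim Z\ge\frac{2N_j}{9}\cdot\frac{\varepsilon^2K}{8N_j(1+8^{-1/2})^2}=\frac{132}{9(9+4\sqrt2)}\,(q+1)>q+1.$$

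The last inequality holds because $36\sqrt2<51$.

**2. Extracting a real plane.** The vectors of $Z$ orthogonal to $S$ form a complex space of dimension at least two. The quadratic form $v\mapsto v^\top v$ has a nontrivial zero on this space. Scale it so that $\|v\|^2=2$, and write $v=a+ib$ with $a,b$ real. The equation $v^\top v=0$ then says that $a$ and $b$ are orthonormal. Both lie in $V_j\cap S^\perp$.

Put $r=(C_j-\lambda I)v$ and

$$U_j=[a\ \ b],\qquad R_j=[\operatorname{Re}r\ \ \operatorname{Im}r],\qquad V_{j+1}=V_j\cap\{a,b\}^\perp.$$

Then $V_{j+1}\supseteq S$, the columns of $R_j$ lie in $F_j$, and $\|R_j\|^2\le\|r\|^2\le2\eta_j^2$. Taking real and imaginary parts of $C_jv=\lambda v+r$ gives a real $2\times2$ matrix $\Lambda_j$ with

$$P_{V_j}A^\top U_j=U_j\Lambda_j+R_j.\tag{7}$$

**3. Summing the residuals.** Let $V$ be the final subspace. The columns of $U=[U_0\ U_1\ \cdots]$ form an orthonormal basis of $V^\perp$. Applying $P_V$ to (7) gives $P_VA^\top U_j=P_VR_j$. Therefore

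$$\|(I-P_V)AP_V\|^2=\|P_VA^\top U\|^2\le\Big\|\sum_jR_jR_j^\top\Big\|.$$

For $p=0,1,\dots$, group together the indices $j$ with

$$(4/3)^pK<N_j\le(4/3)^{p+1}K.$$

If $i<j$ belong to the same group, then $N_i\le\frac43N_j$, so $R_i^\top R_j=0$. The terms within a group thus have mutually orthogonal ranges. Their sum has norm at most

$$\max_j2\eta_j^2\le\frac{\varepsilon^2}{4}\Big(\frac34\Big)^p,$$

where the maximum is over the group. Summing over $p$ gives $\|(I-P_V)AP_V\|^2\le\varepsilon^2$. Since $V\supseteq S$ and $\dim V\le K$, the theorem follows from (1). $\blacksquare$

### Proof (Theorem 3.4): Optimality

Direct calculation gives $J^\top J-JJ^\top=e_{L-1}e_{L-1}^\top-I/L$. Hence

$$A^\top A-AA^\top=P_S-I/L.\tag{8}$$

Let $V\supseteq S$ have dimension $k$, and write $P=P_V$. Multiplying (8) by $P$ and taking the trace gives

$$q-\frac kL=\|AP\|_F^2-\|PA\|_F^2=\|(I-P)AP\|_F^2-\|PA(I-P)\|_F^2.$$

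This proves (2).

The matrix $(I-P)AP$ has rank at most $\min\{k,n-k\}$. If its norm is at most $\varepsilon$, then

$$\varepsilon^2\min\{k,n-k\}\ge q\,(n-k)/n.$$

Bounding the minimum by $k$ gives $k\ge(\varepsilon^2/q+1/n)^{-1}$. Bounding it by $n-k$ shows that $k=n$ or $\varepsilon^2\ge q/n$. $\blacksquare$

### Proof (Theorem 3.5): Fixed-experiment margin

**1. Upper bound.** Assume $\delta>0$. Let $W\in\mathbb R^{n\times(n-q)}$ have orthonormal columns orthogonal to $S$, and put $X(\lambda)=(\lambda I-A^\top)W$. Vectors in the complex range of $W$ are orthogonal to $x_0$ and to the columns of $B$. Thus

$$\sigma_{\min}(X(\lambda))\ge\max\{\delta,\ |\lambda|-1\}.$$

Define the smooth function $\psi(\lambda)=\operatorname{tr}[(X^*X)^{-1}X^*W]$. Let $\Pi=I-X(X^*X)^{-1}X^*$, an orthogonal projection of rank $q$. Differentiation gives

$$\bar\partial\psi=\operatorname{tr}[(X^*X)^{-1}W^\top\Pi W],\qquad 0\le\bar\partial\psi\le\frac{\|\Pi W\|_F^2}{\sigma_{\min}(X)^2}.$$

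Since $\Pi X=0$, we have $\lambda\Pi W=\Pi A^\top W$. It follows that $\|\Pi W\|_F^2\le q\min\{1,|\lambda|^{-2}\}$.

At infinity, $\psi=(n-q)/\lambda+O(|\lambda|^{-2})$. Applying (3) on growing discs yields

$$n-q=\frac1\pi\int_{\mathbb C}\bar\partial\psi\le q\Big(\frac1{\delta^2}+\int_1^\infty\frac{2\,d\rho}{\rho\max\{\delta,\rho-1\}^2}\Big)\le q\Big(\frac1{\delta^2}+\frac4\delta\Big).$$

Thus $L+3\le(1/\delta+2)^2$, which is the claimed bound.

**2. Lower bound.** For the ladder and any unit vector $w\in\mathbb C^n$, equation (8) gives

$$\|w^*(\lambda I-A)\|^2=\|(\lambda I-A)w\|^2+\frac1L-\|P_Sw\|^2.$$

In both stated configurations, $w^*x_0=0$ implies $\|P_Sw\|=\|w^*B\|$. Hence $\|w^*[\lambda I-A,\ B]\|^2\ge1/L$. $\blacksquare$

### Proof (Theorem 3.6): Margin under redesign

**1. Upper bound.** Let $0<\eta<\gamma_q(A)$. Lemma 3.3, applied with $C=A$ and $F=\mathbb C^n$, gives a subspace $Z$. By the definition of $\gamma_q$, its dimension is at most $q$. Hence $1+1/\eta\ge\sqrt{L/2}$. Now let $\eta\uparrow\gamma_q(A)$.

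**2. Construction.** We join two opposite ladders by a short section of slightly larger weights. Put

$$c=\lfloor L/2\rfloor,\qquad\ell=\lceil L^{1/3}\rceil,\qquad\beta=1+L^{-1/6},\qquad R=\sqrt{L/2}.$$

Call $j$ *central* if $|j-c|\le\ell$. For $0\le j\le L$, set

$$w_j=\begin{cases}\beta^3\sqrt{\min\{j,L-j\}}&\text{if }j\text{ is central},\\ \sqrt{\min\{j,L-j\}}&\text{otherwise.}\end{cases}$$

For large $L$, the central weights lie in $[\beta^2R,\beta^3R]$, and all other weights are at most $R$. The sequence is unimodal, with

$$w_{j+1}^2-w_j^2\ge1\quad(0\le j<c),\qquad w_j^2-w_{j+1}^2\ge1\quad(c<j<L).\tag{9}$$

Define $D\in\mathbb R^{L\times L}$ by $De_0=0$ and $De_j=w_je_{j-1}$. We show that

$$\sigma_2^\uparrow(D-\lambda I)\ge1-O(L^{-1/6})\quad\text{uniformly in }\lambda.\tag{10}$$

The direct sum of $q$ copies of $D/(\beta^3R)$ then proves the theorem.

Conjugation by a suitable diagonal unitary multiplies $D$ by any given phase. We may therefore assume $\lambda=\rho\ge0$. Write $X=D-\rho I$.

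**3. The case $\rho\le\beta R$.** Let $X_-$ be the submatrix of $X$ with rows $<c$ and columns $\le c$. Let $X_+$ be the submatrix with rows $\ge c$ and columns $>c$. We retain the original indices in both. The only other possibly nonzero entry of $X$ is $X_{cc}=-\rho$.

We have $X^\top X-XX^\top=\operatorname{diag}(w_j^2-w_{j+1}^2)$. By (9),

$$\|X_+z\|\ge\|z\|,\qquad\|X_-^\top z\|\ge\|z\|$$

for all $z$ of the appropriate size. In particular, the pseudoinverses $X_\pm^\dagger$ have norm at most $1$, and $\ker X_-$ is one-dimensional.

Define $z_{c+t}=\rho^{t-1}/(w_{c+1}\cdots w_{c+t})$ for $1\le t\le\ell$, with all other entries zero. Then $\|z\|\le\sqrt\ell/R$ and

$$X_+z=e_c-\rho z_{c+\ell}\,e_{c+\ell},\qquad 0\le\rho z_{c+\ell}\le\beta^{-\ell}.$$

Consequently,

$$\|X_+^\dagger e_c\|\le\tau:=\sqrt\ell/R+\beta^{-\ell}.$$

The same calculation for $X_-^\top$, with $z_{c-t}=\rho^{t-1}/(w_c\cdots w_{c-t+1})$, gives $\|e_c^\top X_-^\dagger\|\le\tau$.

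Now split $v=(v_-,v_+)$ and $Xv=(y_-,y_+)$ according to these blocks. Impose the single linear condition $v_-\perp\ker X_-$. Then

$$v_-=X_-^\dagger y_-,\qquad v_+=X_+^\dagger y_++\rho v_cX_+^\dagger e_c,\qquad|v_c|\le\tau\|y_-\|.$$

Thus $\|v\|\le(1+\rho\tau^2)\|Xv\|$ on a hyperplane. Since $\rho\tau^2=O(L^{-1/6})$, the Courant–Fischer theorem gives (10).

**4. The case $\rho>\beta R$.** Put $p_j=\prod_{t=1}^j(w_t/\rho)$. The matrix $(\rho I-D)^{-1}$ is upper triangular, with entries $\rho^{-1}p_j/p_i$ for $i\le j$.

By unimodality, the indices $t$ with $w_t>\rho$ form an integer interval $(a,b]$, and they are all central. If this interval is nonempty, subtract from $(\rho I-D)^{-1}$ the rank-one matrix with entries

$$\rho^{-1}(p_j/p_i)\,\mathbf 1\{i\le b\}\,\mathbf 1\{j\ge a\}.$$

If it is empty, subtract nothing. Two kinds of nonzero entries remain.

- An entry on or above the diagonal equals $\rho^{-1}\prod_{i<t\le j}(w_t/\rho)$. Every factor is at most $1$, and every noncentral factor is at most $1/\beta$.
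- An entry below the diagonal has $a\le j<i\le b$. Its modulus is at most $1/\rho$, and $i-j\le2\ell+1$.

Every remaining entry therefore has modulus at most $\rho^{-1}\min\{1,\beta^{2\ell+1-|i-j|}\}$. All absolute row and column sums are at most

$$\frac{4\ell+3+2/(\beta-1)}{R}=O(L^{-1/6}),$$

so the remaining matrix has norm $O(L^{-1/6})$. For large $L$, the second largest singular value of $X^{-1}$ is then at most $1$. Hence $\sigma_2^\uparrow(X)\ge1$, which completes the proof of (10). $\blacksquare$
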